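# Optimal SIR algorithm vs. fully adapted auxiliary particle filter: a counting proof of the one-step variance formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Petetin and Desbouvries computed the conditional means and variances of three Monte Carlo (MC) estimators, obtained after one time step from a common set of weighted points. These come from Sequential Importance Sampling (SIS) and Sampling Importance Resampling (SIR), both with optimal conditional importance distribution (CID), and from the fully adapted auxiliary particle filter (FA), resampling being multinomial. We give a short, self-contained proof of their theorem, for all numbers of particles and every function which is integrable under the mixture targeted by the algorithms. If SIR and FA select the same ancestors, then SIR uses $k$ copies of one draw wherever FA uses $k$ independent draws. The gap between the two variances is therefore obtained by counting pairs of particles with a common ancestor. The same argument gives the exact one-step gap for any resampling scheme which ignores the newly sampled particles.

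**Keywords** Sequential Monte Carlo, Auxiliary Particle Filtering, Resampling, Non Asymptotical Analysis, Coupling.

## 1 Introduction

Let $\{X_n,Y_n\}_{n\in\mathbb N}$ be a hidden Markov chain with states $X_n$ and observations $Y_n$, and let $p_{n|n}$ be the pdf of $X_n$ given $y_0,\dots,y_n$. Capital letters stand for random variables and bold ones for vectors. The filtering pdf satisfies

$$p_{n|n}(x_n)\propto\int p(x_n|x_{n-1},y_n)\,p(y_n|x_{n-1})\,p_{n-1|n-1}(x_{n-1})\,\mathrm dx_{n-1}. \tag{1}$$

Particle filters [1] and auxiliary particle filters [2] replace $p_{n-1|n-1}$ in (1) by a weighted set of points, in order to estimate a moment $\Theta_n=\mathrm E_{p_{n|n}}(f(X))$.

Their asymptotic variances are studied in [3] [4]. For a finite number of particles, Petetin and Desbouvries [5, Theorem 1] obtained the exact one-step variances of the optimal SIS, optimal SIR and FA estimators. (Such formulas were announced in the conference paper [6], whose proofs we have not examined.) The substance of the theorem is the SIR formula. Its proof in [5] takes the marginal law of a resampled particle from [7], expands the variance into diagonal and off-diagonal terms, and evaluates the covariances by conditioning on the particles sampled before resampling. The same expansion is used in the later works [8] [9]. One can also reach the formula from the Rao-Blackwell equality [10, p. 213] and the variance of multinomial resampling [11, Eq. (6)], as we recall in §4.1.

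All these arguments fix the new particles and let the resampling indices vary. In this paper we fix the indices. The SIR and FA estimators then become sums of independent terms with the same mean, and can be compared term by term. Neither the marginal law nor the covariances of the SIR particles are needed.

The underlying picture is known. Remark 1 of [5] notes that a selected index is represented by one particle in SIR and by several in FA, and uses this to interpret the theorem once it has been proved; see also [12]. Conditioning on offspring numbers is a standard device, applied for instance in [13, Proposition 1] to an estimator which resamples before propagating. The second factorial moments of these numbers are familiar from particle genealogies [14]. Our contribution is to turn this picture into the proof itself.

The algorithms are described in §2, and the theorem is stated and proved in §3. In §4 we compare the proofs and draw a consequence for other resampling schemes. A conclusion is given in §5.

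## 2 Optimal SIR and FA algorithms in terms of indices

We fix integers $N,N'\ge1$, a weighted set $\{x_{n-1}^i,w_{n-1}^i\}_{i=1}^N$ and an observation $y_n$. **From now on all laws, means and variances are conditional on these data.** Inserting the weighted set into (1) gives the mixture

$$\pi_{n|n}=\sum_{i=1}^N w_n^i\,p_i,\qquad p_i(\cdot)=p(\cdot\,|x_{n-1}^i,y_n),\qquad w_n^i=\frac{w_{n-1}^i\,p(y_n|x_{n-1}^i)}{\sum_{j=1}^N w_{n-1}^j\,p(y_n|x_{n-1}^j)}, \tag{2}$$

the weights being assumed well defined. Components with zero weight play no role, so we remove them.

A multinomial resampling step draws a vector $\mathbf I=(I^1,\dots,I^{N'})$ of i.i.d. indices with $\Pr(I^k=i)=w_n^i$. The sampling (S) and resampling (R) steps of the algorithms are as follows.

*Optimal SIS/SIR algorithm.*

- **S.** Draw independently $X_n^{\mathrm{SIS},i}\sim p_i$, $1\le i\le N$.
- **R.** Draw $\mathbf I$ and set $X_n^{\mathrm{SIR},k}=X_n^{\mathrm{SIS},I^k}$, $1\le k\le N'$.

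*FA algorithm.*

- **R.** Draw $\mathbf I$.
- **S.** Given $\mathbf I$, draw independently $X_n^{\mathrm{FA},k}\sim p_{I^k}$, $1\le k\le N'$.

The weights in (2) do not involve the new particles, so in the SIR algorithm $\mathbf I$ is independent of $\{X_n^{\mathrm{SIS},i}\}_{i=1}^N$. The three estimators of $\Theta_n$ are

$$\widehat\Theta_n^{\mathrm{SIS}}=\sum_{i=1}^N w_n^i f(X_n^{\mathrm{SIS},i}),\qquad \widehat\Theta_n^{\mathrm{SIR},N'}=\frac1{N'}\sum_{k=1}^{N'}f(X_n^{\mathrm{SIR},k}),\qquad \widehat\Theta_n^{\mathrm{FA},N'}=\frac1{N'}\sum_{k=1}^{N'}f(X_n^{\mathrm{FA},k}).$$

## 3 A comparison of the SIS, SIR and FA estimators by counting

Let $f$ be a real function with $\mathrm E_{\pi_{n|n}}|f(X)|<\infty$, and let

$$m_i=\mathrm E_{p_i}(f(X)),\qquad v_i=\mathrm{var}_{p_i}(f(X)).$$

Variances may be infinite, with the convention $0\cdot\infty=0$.

**Theorem 1** (Petetin and Desbouvries [5]) *In the setting of §2, for all $N,N'\ge1$ and every $\pi_{n|n}$-integrable $f$, the three estimators have mean $\mathrm E_{\pi_{n|n}}(f(X))$, and*

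$$\mathrm{var}(\widehat\Theta_n^{\mathrm{FA},N'})=\frac1{N'}\mathrm{var}_{\pi_{n|n}}(f(X)), \tag{3}$$

$$\mathrm{var}(\widehat\Theta_n^{\mathrm{SIS}})=\sum_{i=1}^N(w_n^i)^2v_i, \tag{4}$$

$$\mathrm{var}(\widehat\Theta_n^{\mathrm{SIR},N'})=\frac1{N'}\mathrm{var}_{\pi_{n|n}}(f(X))+\frac{N'-1}{N'}\sum_{i=1}^N(w_n^i)^2v_i. \tag{5}$$

*Proof* The FA particles are i.i.d. from $\pi_{n|n}$, and the SIS particles are independent with fixed weights. This gives the means of these two estimators, as well as (3) and (4).

Now run SIR and FA with the same $\mathbf I$, and let $N_i$ be the number of occurrences of $i$ in $\mathbf I$. Given $\mathbf I$, different indices $i$ contribute independently to each sum $\sum_k f(X_n^{\,\cdot\,,k})$, as follows:

| | contribution of index $i$ | mean | variance |
|---|---|---|---|
| FA | $f$ summed over $N_i$ independent draws from $p_i$ | $N_i\,m_i$ | $N_i\,v_i$ |
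| SIR | $N_i$ times $f$ at one draw from $p_i$ | $N_i\,m_i$ | $N_i^2\,v_i$ |

So $\mathrm E(\widehat\Theta|\mathbf I)$ is the same for both estimators. They thus have the same mean, and the same first term in $\mathrm{var}(\widehat\Theta)=\mathrm{var}(\mathrm E(\widehat\Theta|\mathbf I))+\mathrm E(\mathrm{var}(\widehat\Theta|\mathbf I))$. Since $N_i^2=N_i+N_i(N_i-1)$, the last column gives

$$\mathrm{var}(\widehat\Theta_n^{\mathrm{SIR},N'})=\mathrm{var}(\widehat\Theta_n^{\mathrm{FA},N'})+\frac1{N'^2}\sum_{i=1}^N\mathrm E\big(N_i(N_i-1)\big)\,v_i. \tag{6}$$

Finally $N_i(N_i-1)$ counts the ordered pairs $k\ne l$ with $I^k=I^l=i$. Its mean is therefore $N'(N'-1)(w_n^i)^2$, and (6) becomes (5). □

## 4 Discussion

### 4.1 Fixed indices vs. fixed particles

The covariance proof of [5] [8] reaches (5) in five steps:

1. identify the marginal law of $X_n^{\mathrm{SIR},k}$;
2. split the variance into diagonal and off-diagonal terms;
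3. compute the cross moments of the resampled particles given the SIS ones;
4. average and center them, so as to recognize $\mathrm{var}(\widehat\Theta_n^{\mathrm{SIS}})$;
5. substitute (4) in each of the $N'(N'-1)$ off-diagonal terms.

The shortest other route known to us combines two textbook facts. Given the SIS particles, the SIR estimator has mean $\widehat\Theta_n^{\mathrm{SIS}}$ and variance [11, Eq. (6)]

$$\frac1{N'}\Big[\sum_{i=1}^N w_n^i f^2(X_n^{\mathrm{SIS},i})-(\widehat\Theta_n^{\mathrm{SIS}})^2\Big], \tag{7}$$

and by the Rao-Blackwell equality its variance is $\mathrm{var}(\widehat\Theta_n^{\mathrm{SIS}})$ plus the mean of (7). One then averages both terms of (7), cancels the squared means, regroups two occurrences of $\mathrm{var}(\widehat\Theta_n^{\mathrm{SIS}})$ which have opposite signs, and substitutes (4).

Both arguments are already short, so the gain in §3 lies mainly in what no longer has to be computed. They evaluate the whole SIR variance, and find the FA variance inside it afterwards. In §3 the variance due to the choice of ancestors, $\mathrm{var}(\mathrm E(\widehat\Theta|\mathbf I))$, is common to the two algorithms and is never evaluated. Formula (4) is not used for (5), and the only moment calculation is a count of pairs.

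*Remark 1* The proof in §3 only adds nonnegative variances. It therefore covers infinite variances as it stands, whereas the two arguments above involve covariances or differences of second moments, and need a separate treatment of that case.

*Remark 2* Fixing the particles has an advantage outside the scope of Theorem 1: it also applies when the weights depend on the new particles, as in [8, Proposition 2]. Our argument requires $\mathbf I$ to be independent of these particles, which the optimal CID ensures. It extends in a different direction, to which we now turn.

### 4.2 Multinomial vs. other resampling schemes

The law of $\mathbf I$ plays no part in the derivation of (6). We thus have the following result, which covers in particular the residual, stratified and systematic schemes described in [11], run with a fixed ordering of the indices.

**Proposition 1** *Let $f$ be $\pi_{n|n}$-integrable. Suppose that both algorithms of §2 draw $\mathbf I$ from the same arbitrary law on $\{1,\dots,N\}^{N'}$, independently of the SIS particles. Then the SIR and FA estimators have the same mean and satisfy (6). In particular,*

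$$\mathrm{var}(\widehat\Theta_n^{\mathrm{SIR},N'})\ge\mathrm{var}(\widehat\Theta_n^{\mathrm{FA},N'}). \tag{8}$$

*If moreover $\mathrm E_{\pi_{n|n}}(f^2(X))<\infty$, then (8) is strict if and only if some index $i$ has both $v_i>0$ and $\Pr(N_i\ge2)>0$.*

*Proof* The table in §3 holds for each value of $\mathbf I$, so the equality of the means and (6) follow as before. All terms of the sum in (6) are nonnegative, which gives (8). If $f$ is square integrable then all $v_i$ are finite, and so are both variances since $N_i\le N'$. The $i$-th term of the sum is then positive exactly when $v_i>0$ and $\Pr(N_i\ge2)>0$. □

*Remark 3* For multinomial resampling and square integrable $f$, (8) is strict if and only if $N'\ge2$ and some $v_i$ is positive. The strict inequality [5, Eq. (11)] should be read with these provisos.

## 5 Conclusion

We proved the one-step mean and variance formulas of Petetin and Desbouvries by giving the optimal SIR and FA algorithms the same ancestors. Each ordered pair of distinct output particles with common ancestor $i$ adds $v_i/N'^2$ to the variance of SIR relative to that of FA. Under multinomial resampling there are on average $N'(N'-1)(w_n^i)^2$ such pairs, which is the SIR formula. Under any other scheme which ignores the new particles, the gap is given by the same rule with the corresponding average number of pairs.
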